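# Can Adaptive Step Sizes Speed Up Random Reshuffling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safran and Shamir showed that after $k$ passes over $n$ quadratic functions, SGD with random reshuffling and a constant step size has worst-case expected error $\Omega(1/(nk)^2+1/(nk^3))$. They conjectured that varying the step size does not help. We extend their bound to step sizes that depend arbitrarily on the problem and on the history of the run. For $k=o(n/\log n)$, it holds with probability $1-o(1)$, on a single problem, with no restriction on the sign or magnitude of the steps. For steps in the usual stable range it holds for every $k$, up to a logarithmic loss in the window $n/\log n\lesssim k\lesssim n$. The essential hypothesis is that each step size is chosen before the function it multiplies is drawn. Without this hypothesis, an explicit rule attains error $\tilde O(1/(nk)^2)$ after polylogarithmically many passes. We show that this rate is optimal among all stable step sizes and all orders.

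## 1 Introduction

This paper concerns the minimization of a strongly convex average

$$F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)$$

of convex quadratics by stochastic gradient descent (SGD) with random reshuffling. The method runs for $k$ epochs, each of which visits the $n$ functions in a fresh uniformly random order. Writing $i_1,\dots,i_{nk}$ for the resulting indices, its iterates and final error are

$$\mathbf x_t=\mathbf x_{t-1}-\eta_t\nabla f_{i_t}(\mathbf x_{t-1}),\qquad \mathrm{Err}=F(\mathbf x_{nk})-\inf_{\mathbf x}F(\mathbf x).$$

The case of a constant step size is well understood. Following the upper bounds of [6, 7], Safran and Shamir [12] proved that $\mathbb E[\mathrm{Err}]=\Omega(1/(nk)^2+1/(nk^3))$ in the worst case. Matching upper bounds appear in [10, 1], and Li [8] recently extended them to objectives with a Lipschitz Hessian. The dependence of the lower bound on the condition number was worked out in [13]. For non-quadratic functions the lower bound rises to $\Omega(1/(nk^2))$ [10, 2]. Lower bounds for arbitrary orders are given in [11, 2].

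All of these lower bounds require a constant step size; see also Table 3 of the recent survey [4]. In practice, step sizes follow schedules and are adjusted in response to the run. It was conjectured in [12, Remark 4], and again in [13], that non-constant step sizes do not give better rates.

Adaptivity makes this question delicate. The error of random reshuffling is a sum of contributions from all epochs, and a rule that has observed the early contributions can try to cancel them with the later ones. We show that its success depends on one piece of information: whether $\eta_t$ may depend on the current index $i_t$. We call a rule *predictable* if $\eta_t$ depends on the indices only through $i_1,\dots,i_{t-1}$. Our results, summarized in Table 1, are the following.

- In Sec. 3, we extend the lower bound of [12] from constant step sizes to predictable rules, and from expectation to high probability. When $k\lesssim n/\log n$, the steps may be arbitrary real numbers.
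- In Sec. 4, we prove an $\Omega(1/(nk)^2)$ bound for every sequence of permutations and every sequence of stable step sizes, even if both are chosen with full knowledge of the problem.
- In Sec. 5, we show that predictability cannot be dropped. Keeping the permutations uniform and independent, we give each function its own step size and obtain error $\tilde O(1/(nk)^2)$.

| | Constant step size | Predictable rule | Rule that sees $i_t$ |
|---|---|---|---|
| Upper bound | $\frac1{(nk)^2}+\frac1{nk^3}$ [10, 1] | $\frac1{(nk)^2}+\frac1{nk^3}$ [10, 1] | $\frac1{(nk)^2}$ **(Thm. 3)** |
| Lower bound | $\frac1{(nk)^2}+\frac1{nk^3}$ [12] | $\frac1{(nk)^2}+\frac1{nk^3}$ **(Thm. 1)** | $\frac1{(nk)^2}$ **(Thm. 2)** |

*Table 1: Last-iterate error of random reshuffling on quadratics, up to logarithmic factors and for a fixed condition number. The theorems give the exact conditions.*

## 2 Preliminaries

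We write $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis of $\mathbb R^n$, $\mathbf 1$ for the all-ones vector, and $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$ for the projection that subtracts the mean. The letters $c,C$ denote positive universal constants, which may change between statements.

**Assumption 1.** There are $n\ge2$ convex quadratics $f_i$ with $L$-Lipschitz gradients. Their average $F$ is $\lambda$-strongly convex, with minimizer $\mathbf x^*$. Moreover, $\|\nabla f_i(\mathbf x^*)\|\le G$ for all $i$, and $\|\mathbf x_0-\mathbf x^*\|\le1$.

A *problem* consists of the functions and the initial point, and $\kappa=L/\lambda$. A step-size rule may always use the problem, the horizon $k$, and a random seed independent of the permutations. The rule is

- *predictable* if, beyond these, $\eta_t$ depends only on $i_1,\dots,i_{t-1}$;
- *epoch-predictable* if, beyond these, $\eta_t$ depends only on the indices of earlier epochs;
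- *stable* if $0\le\eta_t\le2/L$ for all $t$.

A predictable rule can use all past gradients and function values, as well as $F(\mathbf x_{t-1})$, $\nabla F(\mathbf x_{t-1})$ and even $\mathbf x^*$. Every deterministic schedule is epoch-predictable, including one that changes at each iteration.

**Remark 1 (Condition Number).** Our lower bounds assume $\kappa\ge32$, and some condition of this kind is necessary. If $\kappa=1$, the schedule $\eta_t=1/(\lambda t)$ computes the running mean of the individual minimizers, and reaches $\mathbf x^*$ after one epoch. For $\kappa=32$ and $G\ge6\lambda$, our functions are $O(G)$-Lipschitz on the unit ball around $\mathbf x^*$. This is the parameter regime of [12], up to constants.

**Remark 2 (Dimension).** The last index of an epoch is determined by the preceding ones. On a univariate problem with all $f_i'(x_0)\ne0$, a predictable rule can therefore wait for this index and then step exactly to $x^*$. In particular, the construction behind the $1/(nk^3)$ term in [12] fails for predictable rules. Our construction has dimension $O(n)$.

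**Remark 3 (Scope).** Like [12], we study the last iterate. The conjecture there also concerns averaged iterates, which we do not address. Our bounds are tight in $n$ and $k$ up to logarithms, but we do not claim tightness in $\kappa$.

## 3 SGD with Predictable Step Sizes

The following is our main theorem.

**Theorem 1.** *For any $n\ge2$, $G,\lambda>0$ and $L\ge32\lambda$, there is a problem of dimension at most $3n+1$, satisfying Assumption 1, on which the following hold for every $k\ge1$.*

*(a) For any predictable rule with real values, with probability at least $1-Ck\log(n)/n$,*

$$\mathrm{Err}\ \ge\ c\cdot\min\left\{\lambda,\ \frac{G^2}{\lambda}\left(\frac1{(nk)^2}+\frac1{nk^3}\right)\right\}.$$

*For an epoch-predictable rule, the probability is at least $1-Ck/n$.*

*(b) For any stable predictable rule, and also for any constant step size $\eta>0$, with probability at least $0.99$,*

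$$\mathrm{Err}\ \ge\ c\cdot\min\left\{\lambda,\ \frac{G^2}{\lambda}\left(\frac{\min\{\kappa,n\}}{(nk)^2}+\frac\gamma{nk^3}\right)\right\}.$$

*Here $\gamma=1$ if the rule is epoch-predictable, or $k\le cn/\log n$, or $k\ge n/\kappa$. Otherwise $\gamma=\min\{1,\kappa/\log n\}$.*

Since the error is nonnegative, part (b) also holds in expectation. It recovers the rate of [12] for constant step sizes, and extends it with no loss to all stable schedules. Part (a) shows that when $k\ll n/\log n$, very long or negative steps do not help either. We do not know whether the factor $\gamma$ is needed in the remaining window, or whether stability is needed for large $k$.

The proof is in Sec. 6.1. We assign a separate coordinate to each function, so that the final iterate records the total weight received by each function. A predictable rule does not know which coordinate it is about to change, and we show that it therefore cannot cancel imbalances left by earlier epochs. It remains to show that imbalances must be created. A schedule can equalize the weights in an epoch for one curvature, as in Remark 1. An algebraic identity shows that it cannot do so for the curvatures $\lambda$ and $2\lambda$ simultaneously, unless it makes almost no progress.

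## 4 SGD with Arbitrary Stable Step Sizes

The $1/(nk)^2$ term requires neither predictability nor randomness.

**Theorem 2.** *On the problem of Theorem 1, for any $k\ge1$, any $k$ permutations and any $\eta_1,\dots,\eta_{nk}\in[0,2/L]$,*

$$\mathrm{Err}\ \ge\ c\cdot\min\left\{\lambda,\ \frac{G^2\min\{\kappa,n\}}{\lambda(nk)^2}\right\}.$$

This covers rules that inspect the current gradient, such as stochastic line search and Polyak steps, provided they are capped at $2/L$. The closest earlier results are the constant-step bounds for arbitrary orders of Rajput et al. [11] and Cha et al. [2, Thm. 4.1], of order $1/(n^3k^2)$ and $\kappa/(nk)^2$ respectively. As in [11], we track a scalar quantity that no order can reduce quickly. Ours is nonlinear and obeys an inequality at every individual step, which is what permits varying step sizes.

## 5 A Tight Upper Bound for Index-Dependent Step Sizes

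We now describe a rule that attains the rate of Theorem 2. Let

$$r=\lceil\log_2(nk)\rceil,\qquad g_0=\frac{64r^2}{\lambda k},\qquad g(s)=g_0e^{-rs/k},\qquad z_j=1+200j^2\quad(0\le j\le r).$$

Let $\ell_0,\dots,\ell_r$ be the Lagrange basis polynomials for the nodes $z_0,\dots,z_r$. Set $c_j(\theta)=\ell_j(-\theta)-\ell_j(0)$ and $\bar c_j=\int_0^1c_j(\theta)\,d\theta$.

**Algorithm 1.** In each epoch $p=1,\dots,k$:

1. For every $i$, compute the weight
$$\omega_{p,i}=1-\sum_{j:\,z_j<p}\big(\omega_{p-z_j,i}\,c_j(\theta_{p-z_j,i})-\bar c_j\big).\tag{1}$$
2. Draw independent uniform $\theta_{p,1},\dots,\theta_{p,n}\in(0,1)$, and let $t_{p,i}=p-\theta_{p,i}$.
3. Visit the functions in increasing order of $t_{p,i}$, using the step size $\omega_{p,i}\,g(t_{p,i})/n$ for $f_i$.

The orders are uniform and independent, so this is random reshuffling. The sorted values of the $t_{p,i}$ are independent of the orders and serve as the seed. The weights are fixed before the epoch begins and use no gradient information. The rule fails to be predictable only because it looks up the weight of the current index.

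**Theorem 3.** *Suppose that Assumption 1 holds, in any dimension, and that $k\ge C\kappa\log^4(nk)$. Then Algorithm 1 is stable, its weights lie in $[\frac12,\frac32]$, and*

$$\mathbb E[\mathrm{Err}]\ \le\ \frac{C}{(nk)^2}\left(L+\frac{\kappa^3G^2}{\lambda}\log^{12}(nk)\right).$$

For fixed $G,L,\lambda$ and $\mathrm{polylog}(n)\le k\ll n$, this is smaller than the lower bound for predictable rules by a factor of $n/k$, up to logarithms.

Earlier methods overcome the $1/(nk^3)$ term by changing the order. FlipFlop [11] reverses every second permutation, so that all functions are discounted about equally, and obtains $\tilde O(1/(nk)^2+1/(nk^5))$. GraB [9] builds the order from observed gradients. We share the aim of equal discounting with [11], but achieve it through the step sizes. The recursion (1) is modeled on error feedback in sigma-delta quantization, and the quadratically spaced nodes are due to Güntürk [5] (see also [3]).

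## 6 Proofs

### 6.1 Proof of Theorems 1 and 2

We use two constructions, each satisfying Assumption 1 with $\mathbf x^*=0$. Neither depends on $k$.

**Proposition 1.** *If $L\ge2\lambda$, there is a problem on $\mathbb R^{2n}$ on which every real-valued predictable rule satisfies*

$$\mathrm{Err}\ge c\min\left\{\lambda,\frac{G^2}{\lambda nk^3}\right\}$$

*with probability at least $1-Ck\log(n)/n$. For an epoch-predictable rule, the probability is at least $1-Ck/n$.*

**Proposition 2.** *If $L\ge32\lambda$, there is a problem of dimension at most $n$ on which the bound of Theorem 2 holds for all permutations and all stable step sizes.*

We first deduce the theorems. Following [12, 13], we place several constructions on orthogonal coordinates. We take the two problems above, together with the univariate problem $f_i(x)=\frac L2x^2$, $x_0=1$. We multiply the initial point and all linear terms by $1/\sqrt3$. The result satisfies Assumption 1, and its error is one third of the sum of the three original errors. Predictability is defined through the indices, so it is inherited by each part.

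Theorem 2 now follows from Proposition 2. For Theorem 1(a), we may take $C\ge2$. The claim is then empty unless $k\le n$, in which case $1/(nk)^2\le1/(nk^3)$ and Proposition 1 applies.

For Theorem 1(b), a constant step size $\eta>2/L$ gives $\mathrm{Err}\ge L/6$ through the third part. So suppose that the rule is stable, and let $C$ be the constant of Proposition 1.

- If $k\le n/(100C\log n)$, we add the bounds of the two propositions and obtain the claim with $\gamma=1$.
- Otherwise, we use Proposition 2 alone and write
$$\frac{\min\{\kappa,n\}}{(nk)^2}=\frac{k\min\{\kappa,n\}}{n}\cdot\frac1{nk^3}.$$
The first factor on the right is at least $\min\{1,\kappa/\log n\}/(100C)$. It is at least $1$ if $k\ge n/\kappa$.

For an epoch-predictable rule, the same argument applies with $\log n$ replaced by $1$. ∎

#### 6.1.1 Proof of Proposition 1

For a sequence $v_1,\dots,v_{nk}$, let $\mathbf v^{(p)}\in\mathbb R^n$ list its entries in epoch $p$. The key lemma, proved in Appendix A, states that predictable weights cannot produce much cancellation between epochs.

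**Lemma 1.** *Let each $v_t$ be a real function of $i_1,\dots,i_{t-1}$. With probability at least $1-Ck\log(n)/n$,*

$$\Big\|\Pi\sum_{t=1}^{nk}v_t\mathbf e_{i_t}\Big\|^2\ \ge\ \frac14\sum_{p=1}^k\|\Pi\mathbf v^{(p)}\|^2.$$

*If each $\mathbf v^{(p)}$ depends only on earlier epochs, the probability is at least $1-Ck/n$.*

For $\mathbf x=(\mathbf x^{(1)},\mathbf x^{(2)})\in\mathbb R^n\times\mathbb R^n$, define

$$f_i(\mathbf x)=\sum_{a=1}^2\left(\frac{a\lambda}2\|\mathbf x^{(a)}\|^2-\frac G2\langle\Pi\mathbf e_i,\mathbf x^{(a)}\rangle\right),\qquad \mathbf x_0=(\mathbf 1/\sqrt n,\ 0).$$

Since $\sum_i\Pi\mathbf e_i=0$, Assumption 1 holds with $\mathbf x^*=0$. Put

$$\alpha_t=\lambda\eta_t,\qquad Q_{a,t}=\prod_{s=t+1}^{nk}(1-a\alpha_s),\qquad U_{a,t}=\alpha_tQ_{a,t}.$$

Unrolling the iteration gives

$$\mathbf x^{(a)}_{nk}=Q_{a,0}\,\mathbf x_0^{(a)}+\frac G{2\lambda}\Pi\sum_tU_{a,t}\mathbf e_{i_t},\tag{2}$$

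and the two terms on the right are orthogonal.

Condition on the seed, so that the sample space is finite. We may assume that $\alpha_t$ never equals $1$ or $\frac12$. Indeed, adding a sufficiently small $\varepsilon>0$ to every step size ensures this, and any outcome that violates the claimed bound still violates it, by continuity.

The weights $U_{a,t}$ depend on the future, but only through a common factor:

$$U_{a,t}=Q_{a,0}\,v_{a,t},\qquad v_{a,t}=\frac{\alpha_t}{\prod_{s\le t}(1-a\alpha_s)}.$$

Here $v_{a,t}$ is predictable, and it is epoch-predictable if the rule is. Apply Lemma 1 for $a=1,2$ and multiply by $Q_{a,0}^2$. By (2), with the stated probability,

$$\mathrm{Err}\ \ge\ \frac\lambda2Q_{1,0}^2+\frac{G^2}{32\lambda}V,\qquad\text{where } V=\sum_{p=1}^k\sum_{a=1}^2\|\Pi\mathbf U_a^{(p)}\|^2.\tag{3}$$

The rest is deterministic. If $4nk^3V\ge40^{-4}$, the second term in (3) proves the claim. Otherwise, let $\delta_p=2\big(n\sum_a\|\Pi\mathbf U_a^{(p)}\|^2\big)^{1/2}$. By Hölder's inequality,

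$$\sum_p\sqrt{\delta_p}\ \le\ k^{3/4}\Big(\sum_p\delta_p^2\Big)^{1/4}=(4nk^3V)^{1/4}\le\frac1{40}.$$

We show by backward induction on $p$ that, for $a=1,2$,

$$Q_{a,pn}\ \ge\ \prod_{q=p+1}^k\big(1-20\sqrt{\delta_q}\big)\ \ge\ \frac12.$$

The second inequality follows from the preceding display, and the first is trivial for $p=k$. Suppose that it holds for $p$. The vectors $\mathbf U_a^{(p)}/Q_{a,pn}$, $a=1,2$, are the vectors $\mathbf u,\mathbf w$ of Lemma 2 (Appendix B) for the steps of epoch $p$. Their projections by $\Pi$ have norm at most $\delta_p/\sqrt n$, and $\delta_p\le1/1600$. That lemma gives $Q_{a,(p-1)n}/Q_{a,pn}\ge1-20\sqrt{\delta_p}$, which completes the induction.

Hence $Q_{1,0}\ge\frac12$, and (3) gives $\mathrm{Err}\ge\lambda/8$. ∎

#### 6.1.2 Proof of Proposition 2

We begin in the plane. For $s=\pm1$, let

$$h_s(u,v)=\tfrac12u^2+\tfrac32v^2+su(v-1).$$

The Hessian of $h_s$ has eigenvalues $2\pm\sqrt2$. A gradient step of size $\alpha$ is

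$$u_+=u+\alpha\big(s(1-v)-u\big),\qquad v_+=v-\alpha(3v+su).$$

Let $\rho=\rho(u)=\sqrt{1+u^2}$, and define the potential $Z=\rho-1+v$. We claim that for either sign $s$, if $Z>0$ and $0\le\alpha\le\frac18$, then

$$Z_+>0\qquad\text{and}\qquad \frac1{Z_+}\le\frac1Z+128.\tag{4}$$

Let $\beta=\rho(u_+)-\rho(u)-\rho'(u)(u_+-u)$, which is nonnegative by convexity. Substituting $\rho'=u/\rho$, $u^2=\rho^2-1$ and $v=Z-(\rho-1)$, we get

$$\begin{aligned}Z_+&=Z-\alpha\Big(3+\frac{su}\rho\Big)Z+\alpha(\rho-1)\Big(2-\frac1\rho\Big)+\beta\\ &\ge(1-4\alpha)Z+\alpha(\rho-1)+\beta.\end{aligned}$$

In particular $Z_+\ge Z/2$, which proves (4) when $Z\ge1/128$. When $Z<1/128$, we have $\alpha(\rho-1)+\beta\ge\alpha^2/16$, by the following two cases.

- If $|u|\ge\frac16$, then $\rho-1\ge1/128\ge\alpha/16$.
- If $|u|<\frac16$, then $|v|\le1/72$, so $\alpha/2\le|u_+-u|\le1.2\alpha$. Both $u$ and $u_+$ lie in $[-\frac13,\frac13]$, where $\rho''\ge\frac12$. Thus $\beta\ge\frac14(\alpha/2)^2$.

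Consequently $Z_+\ge Z-4\alpha Z+\alpha^2/16\ge Z(1-64Z)$. Since $64Z\le\frac12$, this proves (4).

We now take $m$ copies of the plane. Set

$$m=\min\{\lfloor\kappa/32\rfloor,\lfloor n/2\rfloor\},\qquad q=\Big\lfloor\frac n{2m}\Big\rfloor\ge\frac n{4m},\qquad \mu=2m\lambda\le\frac L{16},\qquad R=\frac G\mu.$$

Write $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(m)})\in(\mathbb R^2)^m$. For each $j\le m$ and each sign $s$, let $q$ of the functions equal $\mu R^2h_s(\mathbf x^{(j)}/R)$. The remaining functions are zero. Initialize every block at $(0,1/\sqrt m)$.

Each function is convex and $4\mu$-smooth, and its gradient at $0$ has norm at most $\mu R=G$. The average has no linear term, and its Hessian on each block is $\frac{2q\mu}n\mathrm{diag}(1,3)\succeq\lambda I$. Thus Assumption 1 holds.

The point $\mathbf x^{(j)}/R$ starts with $Z=1/(R\sqrt m)$. It undergoes $2qk\le nk/m$ planar steps, each of size $\mu\eta_t\le\frac18$. By (4), it ends with

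$$Z\ge\frac12\min\left\{\frac1{R\sqrt m},\frac m{128nk}\right\}.$$

Since $Z\le|u|+|v|$, we have $\|\mathbf x^{(j)}\|^2\ge R^2Z^2/2$. Summing over the blocks,

$$\mathrm{Err}\ \ge\ \frac\lambda2\|\mathbf x_{nk}\|^2\ \ge\ \frac1{16}\min\left\{\lambda,\frac{mG^2}{2^{16}\lambda(nk)^2}\right\}.$$

Finally, $m\ge\min\{\kappa,n\}/64$. ∎

### 6.2 Proof of Theorem 3

Translate so that $\mathbf x^*=0$. Then $\nabla f_i(\mathbf x)=A_i\mathbf x-\mathbf b_i$, where $0\preceq A_i\preceq LI$, $\|\mathbf b_i\|\le G$ and $\sum_i\mathbf b_i=0$. Let $A=\frac1n\sum_iA_i$ and $K=z_r\le201r^2$. The assumption on $k$ ensures that

$$Kr/k\le\tfrac14,\qquad KLg_0\le\tfrac18.\tag{5}$$

By Lemma 3, the weights lie in $[\frac12,\frac32]$ and have mean one. Hence all step sizes lie in $[0,1/(nL)]$.

**A linear approximation.** Define the following measures on $(0,k]$, where $\delta_t$ is the unit mass at $t$:

$$\mu_i=\sum_p\omega_{p,i}\,g(t_{p,i})\,\delta_{t_{p,i}},\qquad \nu_i=\mu_i-g(s)\,ds.$$

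The measure $\nu_i$ depends only on $\Theta_i=(\theta_{p,i})_{p\le k}$, so $\nu_1,\dots,\nu_n$ are independent. Since $\omega_{p,i}$ has mean one and is independent of $\theta_{p,i}$, we have $\mathbb E\int\varphi\,d\nu_i=0$ for every bounded measurable deterministic $\varphi$. The total variation of $\nu_i$ on one epoch is at most $3g_0$.

Let $\tau(t)=\int_0^tg(s)\,ds$, and set

$$\mathbf y_i(t)=\int_{(0,t]}e^{-(\tau(t)-\tau(s))A}\,\mathbf b_i\,\nu_i(ds),\qquad \mathbf y=\frac1n\sum_i\mathbf y_i.$$

Applying Lemma 4 to each eigenvalue of $A$, and writing $Y=3Kg_0G$, we get

$$\|\mathbf y_i(t)\|\le Y\ \text{ for all } t,\qquad \|\mathbf y_i(k)\|\le Y/n.\tag{6}$$

Both $\mathbf y_i(t)$ and its left limit $\mathbf y_i(t-)$ have mean zero.

**Comparison with the iterates.** Let $\mathbf x(t)$ be the iterate after all visits with $t_{p,i}\le t$. These times are almost surely distinct. In the Stieltjes sense, and using $\sum_i\mathbf b_i=0$,

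$$d\mathbf x=-\frac1n\sum_i\big(A_i\mathbf x(t-)-\mathbf b_i\big)\mu_i(dt),\qquad d\mathbf y=-A\mathbf y\,g\,dt+\frac1n\sum_i\mathbf b_i\,\mu_i(dt).$$

Fix an epoch $p$. For $t\in[p-1,p]$, put

$$\boldsymbol\xi(t)=\frac1n\sum_i\int_{(p-1,t]}A_i\,\mathbf y(s-)\,\nu_i(ds),\qquad \mathbf w=\mathbf x-\mathbf y+\boldsymbol\xi.$$

The terms containing $\mathbf b_i$ or $g\,dt$ cancel, leaving

$$d\mathbf w=-\frac1n\sum_iA_i\big(\mathbf w(t-)-\boldsymbol\xi(t-)\big)\mu_i(dt).$$

Thus $\mathbf w$ changes only at visits. A visit to $f_l$ with step size $\eta$ maps it to $(I-B_l)\mathbf w+B_l\,\boldsymbol\xi(t_{p,l}-)$, where $B_l=\eta A_l$. These matrices satisfy $0\preceq B_l\preceq I/n$ and $\sum_lB_l\succeq\frac12\lambda g(p)I$. By Lemma 5,

$$\|(\mathbf x-\mathbf y)(p)\|\le e^{-\lambda g(p)/16}\|(\mathbf x-\mathbf y)(p-1)\|+\|\boldsymbol\xi(p)\|+\frac1n\sum_l\|\boldsymbol\xi(t_{p,l}-)\|.\tag{7}$$

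**The remainder.** Fix $l$ and condition on $\Theta_l$. Let $J$ be either $(p-1,p]$ or $(p-1,t_{p,l})$. The corresponding value of $\boldsymbol\xi$ in (7) equals

$$\frac1{n^2}\sum_{i,j}\mathbf h_{ij},\qquad \mathbf h_{ij}=\int_JA_i\,\mathbf y_j(s-)\,\nu_i(ds),\qquad \|\mathbf h_{ij}\|\le H:=3g_0LY.$$

At most $3n$ terms have $i=j$ or $l\in\{i,j\}$. Every other term is a function of $(\Theta_i,\Theta_j)$ that has mean zero given either argument. As usual for degenerate U-statistics, two such terms are orthogonal in $L^2$ unless they have the same unordered pair of indices. Their sum therefore has second moment at most $2n^2H^2$. It follows that each value of $\boldsymbol\xi$ in (7) has $L^2$ norm at most $(3+\sqrt2)H/n\le5H/n$.

Finally,

$$\sum_{p=1}^kg(p)=g_0\frac{1-e^{-r}}{e^{r/k}-1}\ge\frac{g_0k}{4r}=\frac{16r}\lambda.$$

Iterating (7), and using (6) and Minkowski's inequality,

$$\big(\mathbb E\|\mathbf x(k)\|^2\big)^{1/2}\le e^{-r}+\frac{10kH+Y}n\le\frac1{nk}\left(1+\frac{C\kappa Gr^6}\lambda\right).$$

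The theorem follows from $\mathrm{Err}\le\frac L2\|\mathbf x(k)\|^2$. ∎

## References

[1] K. Ahn, C. Yun and S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.

[2] J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.

[3] P. Deift, C. S. Güntürk and F. Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. Comm. Pure Appl. Math., 2011.

[4] K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[5] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. Comm. Pure Appl. Math., 2003.

[6] M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo. Why random reshuffling beats stochastic gradient descent. arXiv:1510.08560.

[7] J. HaoChen and S. Sra. Random shuffling beats SGD after finite epochs. ICML, 2019.

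[8] J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578.

[9] Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.

[10] S. Rajput, A. Gupta and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.

[11] S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: is random optimal? ICLR, 2022.

[12] I. Safran and O. Shamir. How good is SGD with random shuffling? COLT, 2020.

[13] I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.

## Appendix A: Proof of Lemma 1

Let

$$\mathbf X_p=\Pi\sum_{t\le pn}v_t\mathbf e_{i_t},\qquad N_p=\|\Pi\mathbf v^{(p)}\|^2.$$

Set $\epsilon=(1+\log n)/n$ in the predictable case, and $\epsilon=1/n$ in the epoch-predictable case. We will construct random variables $M_p$ and $D_p\ge0$ such that

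$$\|\mathbf X_p\|^2\ge(1+2M_p-4D_p)\|\mathbf X_{p-1}\|^2+\tfrac12N_p,\tag{8}$$

and such that, conditionally on the epochs before $p$,

$$\mathbb EM_p=0,\qquad \mathbb EM_p^2\le256\epsilon,\qquad \mathbb ED_p\le3\epsilon.\tag{9}$$

### A.1 A single epoch

Condition on the earlier epochs. If $\mathbf X_{p-1}=0$, take $M_p=D_p=0$. Otherwise, let $\sigma$ be the permutation of epoch $p$, and let $\mathcal F_j$ be generated by $\sigma(1),\dots,\sigma(j)$. Define

$$\xi_j=\frac{(\mathbf X_{p-1})_{\sigma(j)}}{\|\mathbf X_{p-1}\|},\qquad \bar\xi_j=\frac1j\sum_{l\le j}\xi_l.$$

The vector $\boldsymbol\xi$ is exchangeable, has norm one and sums to zero. Hence

$$\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top]=\frac{\Pi}{n-1},\qquad \mathbb E\bar\xi_j^{\,2}=\frac{n-j}{jn(n-1)}.\tag{10}$$

The entries of $\Pi\mathbf v^{(p)}$ are not predictable, since they involve the mean over the whole epoch. We therefore use the Helmert basis

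$$\mathbf h_j=\sqrt{\frac{j-1}j}\Big(\mathbf e_j-\frac1{j-1}\sum_{l<j}\mathbf e_l\Big),\qquad j=2,\dots,n,$$

which is an orthonormal basis of $\mathbf 1^\perp$. Put $\zeta_j=\langle\mathbf h_j,\boldsymbol\xi\rangle$ and $w_j=\langle\mathbf h_j,\mathbf v^{(p)}\rangle/\|\mathbf X_{p-1}\|$. Then $\zeta_j$ is $\mathcal F_j$-measurable, $w_j$ is $\mathcal F_{j-1}$-measurable, and $\|\boldsymbol\zeta\|=1$. After division by $\|\mathbf X_{p-1}\|^2$, inequality (8) reads

$$\|\boldsymbol\zeta+\mathbf w\|^2\ge1+2M_p-4D_p+\tfrac12\|\mathbf w\|^2.\tag{11}$$

**The epoch-predictable case.** Here $\mathbf w$ is fixed. Take $M_p=0$ and $D_p=\langle\mathbf w,\boldsymbol\zeta\rangle^2/\|\mathbf w\|^2$, with $D_p=0$ if $\mathbf w=0$. Then $2|\langle\mathbf w,\boldsymbol\zeta\rangle|\le2D_p+\frac12\|\mathbf w\|^2$, which gives (11). By (10), $\mathbb ED_p\le1/(n-1)\le3\epsilon$.

**The predictable case.** Since $\boldsymbol\xi$ sums to zero,

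$$m_j:=\mathbb E[\zeta_j\mid\mathcal F_{j-1}]=-\sqrt{\frac{j-1}j}\cdot\frac n{n-j+1}\,\bar\xi_{j-1}.$$

Take $D_p=\|\mathbf m\|^2$. By (10),

$$\mathbb ED_p=\frac n{n-1}\sum_{j=2}^n\frac1{j(n-j+1)}\le\frac{2n(1+\log n)}{n^2-1}\le3\epsilon.$$

Let $\tilde w_j=w_j$ if $\sum_{l\le j}w_l^2\le256$, and $\tilde w_j=0$ otherwise. This sequence is predictable and $\|\tilde{\mathbf w}\|\le16$. Take $M_p=\langle\tilde{\mathbf w},\boldsymbol\zeta-\mathbf m\rangle$. It is a sum of martingale differences, so it has mean zero. Moreover,

$$\mathrm{Var}(\zeta_j\mid\mathcal F_{j-1})\le\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]=\mathbb E[\xi_n^2\mid\mathcal F_{j-1}]=:S_j.$$

The sequence $S_j$ is a martingale with values in $[0,1]$ and mean $1/n$. By Doob's maximal inequality,

$$\mathbb EM_p^2\le256\,\mathbb E\max_jS_j\le256\int_0^1\min\Big\{1,\frac1{ns}\Big\}\,ds=256\epsilon.$$

This proves (9). We check (11) in two cases.

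- If $\|\mathbf w\|\le16$, then $\tilde{\mathbf w}=\mathbf w$, and
$$\|\boldsymbol\zeta+\mathbf w\|^2=1+2M_p+2\langle\mathbf w,\mathbf m\rangle+\|\mathbf w\|^2\ge1+2M_p-2D_p+\tfrac12\|\mathbf w\|^2.$$
- If $\|\mathbf w\|>16$, then $2M_p-4D_p\le32+32\|\mathbf m\|-4\|\mathbf m\|^2\le96$, whereas
$$\|\boldsymbol\zeta+\mathbf w\|^2-1-\tfrac12\|\mathbf w\|^2\ge\tfrac12\|\mathbf w\|^2-2\|\mathbf w\|\ge96.$$

### A.2 Combining the epochs

By (9), Doob's maximal inequality and Markov's inequality, the following hold together with probability at least $1-Ck\epsilon$:

$$\max_{p\le k}\Big|\sum_{q\le p}M_q\Big|\le\frac1{40},\qquad \sum_pM_p^2\le\frac1{1600},\qquad \sum_pD_p\le\frac1{80}.$$

On this event, the numbers $y_p=2M_p-4D_p$ satisfy $|y_p|\le0.1$ and $\sum_py_p^2\le0.01$. Also, $\sum_{q>p}y_q\ge-0.15$ for every $p$. Since $\log(1+y)\ge y-y^2$ for $|y|\le0.1$, we get $\prod_{q>p}(1+y_q)\ge e^{-0.16}\ge\frac12$. Unrolling (8) from $\mathbf X_0=0$ gives

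$$\|\mathbf X_k\|^2\ge\frac12\sum_pN_p\prod_{q>p}(1+y_q)\ge\frac14\sum_pN_p.\qquad∎$$

## Appendix B: Technical Lemmas

**Lemma 2.** *Let $n\ge2$, let $\alpha_1,\dots,\alpha_n$ be real, and put*

$$u_j=\alpha_j\prod_{l>j}(1-\alpha_l),\qquad w_j=\alpha_j\prod_{l>j}(1-2\alpha_l).$$

*If $\|\Pi\mathbf u\|,\|\Pi\mathbf w\|\le\delta/\sqrt n$ for some $\delta\le1/100$, then $\big|\prod_j(1-a\alpha_j)-1\big|\le20\sqrt\delta$ for $a=1,2$.*

*Proof.* Let $U_j=\sum_{l>j}u_l$ and $W_j=\sum_{l>j}w_l$. By telescoping, $\prod_{l>j}(1-\alpha_l)=1-U_j$ and $\prod_{l>j}(1-2\alpha_l)=1-2W_j$. Hence

$$w_j(1-U_j)=u_j(1-2W_j).\tag{12}$$

Let $A=U_0$, $B=W_0$ and $M=\max\{|A|,|B|\}$. It suffices to prove $M\le10\sqrt\delta$.

Write $nu_j=A+p_j$ and $nw_j=B+q_j$. By assumption, the sequences $p_j$ and $q_j$ have root mean square at most $\delta$. With $\theta_j=(n-j)/n$, it follows that $U_j=A\theta_j+P_j$ and $W_j=B\theta_j+Q_j$, where $|P_j|,|Q_j|\le\delta$. Substituting into (12),

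$$B-A+AB\theta_j=BP_j-2AQ_j+p_j(1-2W_j)-q_j(1-U_j).$$

The root mean square of the right side over $j=1,\dots,n$ is at most $\delta(2+6M+3\delta)\le6\delta(1+M)$. The numbers $\theta_j$ have mean at most $\frac12$ and variance $(n^2-1)/(12n^2)\ge\frac1{16}$. Considering first the standard deviation and then the mean of the left side, we obtain

$$|AB|\le24\delta(1+M),\qquad |A-B|\le18\delta(1+M).$$

Therefore $M^2\le|AB|+M|A-B|\le24\delta(1+M)^2$. This gives $M\le5\sqrt\delta(1+M)\le5\sqrt\delta+M/2$, as required. ∎

**Lemma 3.** *In Algorithm 1, $\sum_{j=0}^r\max_{\theta\in[0,1]}|c_j(\theta)|\le\frac16$. Moreover, $\omega_{p,i}\in[\frac12,\frac32]$ and $\mathbb E\omega_{p,i}=1$.*

*Proof.* Let $s\in[-1,0]$ and $y=(1-s)/200\le0.01$. For $j\ge1$,

$$|\ell_j(s)|=\frac y{j^2}\prod_{l\ne0,j}\frac{l^2+y}{|l^2-j^2|}\le\frac{ye^{2y}}{j^2}\prod_{l\ne0,j}\frac{l^2}{|l^2-j^2|}=\frac{ye^{2y}}{j^2}\cdot\frac{2(r!)^2}{(r-j)!(r+j)!}\le\frac{0.021}{j^2}.$$

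Thus $\sum_{j\ge1}\max|c_j|\le0.07$. Since $\sum_j\ell_j=1$, we have $c_0=-\sum_{j\ge1}c_j$, and the first claim follows.

The other claims follow from (1) by induction on $p$. First, $|\omega_{p,i}-1|\le\frac16(\frac32+1)\le\frac12$. Second, each summand in (1) has mean zero, because $\omega_{q,i}$ is independent of $\theta_{q,i}$. ∎

**Lemma 4.** *In the notation of Sec. 6.2, let $\psi_t=\int_{(0,t]}e^{-a(\tau(t)-\tau(s))}\nu_i(ds)$, where $a\in[0,L]$. Under (5), $|\psi_t|\le3Kg_0$ for all $t\in[0,k]$, and $|\psi_k|\le3Kg_0/n$.*

*Proof.* Fix $t$ and omit the index $i$. Let $P=\lfloor t\rfloor$ and $\phi(s)=g(s)e^{-a(\tau(t)-\tau(s))}$, an entire function of $s$. Consider an integer $0\le p\le P$ and a complex $s$ with $|s-p|\le2K$. By (5), $|g(s)|\le2g(p)$ and $a|\tau(s)-\tau(p)|\le4KLg_0\le\frac12$. Since $\tau(p)\le\tau(t)$, we get

$$|\phi(s)|\le4g(p).\tag{13}$$

By Cauchy's estimates, the Taylor polynomial of $\phi$ of degree $r$ at $p$ has error at most $4g_02^{-r}$ on $|s-p|\le K$. For $1\le p\le P$, define

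$$\Delta_p=\phi(p-\theta_p)-\phi(p)-\sum_{j=0}^rc_j(\theta_p)\phi(p+z_j).$$

By Lagrange interpolation, this expression vanishes when $\phi$ is replaced by a polynomial of degree at most $r$. Lemma 3 therefore gives $|\Delta_p|\le\frac{13}6\cdot\frac{4g_0}{nk}$.

Multiplying (1) by $\phi(p)$ and summing over $p\le P$ shows that

$$\Gamma=\sum_{p=1}^P\omega_p\Big(\phi(p)+\sum_{j:\,p+z_j\le P}c_j(\theta_p)\phi(p+z_j)\Big)$$

is deterministic. Let $\Sigma=\sum_{p=1}^P\omega_p\phi(p-\theta_p)$. Then

$$\Sigma-\Gamma=\sum_{p=1}^P\omega_p\Delta_p+\sum_{p=1}^P\omega_p\sum_{j:\,p+z_j>P}c_j(\theta_p)\phi(p+z_j).$$

The first sum has absolute value at most $13g_0/n$. In the second, at most $K$ values of $p$ contribute, and all arguments of $\phi$ lie in $(P,P+K]$. By (13) at $P$ and Lemma 3, its absolute value is at most $K\cdot\frac32\cdot\frac16\cdot4g(P)=Kg(P)$. Since $\Gamma$ is deterministic and $\mathbb E\Sigma=\int_0^P\phi(s)\,ds$,

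$$\Big|\Sigma-\int_0^P\phi(s)\,ds\Big|\le\frac{26g_0}n+2Kg(P).$$

For $t=k$, the left side is $|\psi_k|$, and $g(k)=g_0e^{-r}\le g_0/n$. For general $t$, the interval $(P,t]$ contributes at most a further $3g_0$. Both claims follow, as $K\ge201$. ∎

**Lemma 5.** *If the symmetric matrices $B_1,\dots,B_n$ satisfy $0\preceq B_j\preceq I/n$ and $\sum_jB_j\succeq\beta I$, then $\|(I-B_n)\cdots(I-B_1)\|\le e^{-\beta/8}$.*

*Proof.* Let $\mathbf v_0$ be a unit vector and $\mathbf v_j=(I-B_j)\mathbf v_{j-1}$. Put $d_j=\mathbf v_{j-1}^\top B_j\mathbf v_{j-1}$ and $D=\sum_jd_j$. Since $\|B_j\mathbf v_{j-1}\|^2\le d_j/n$, we have $\|\mathbf v_n\|^2\le1-D$ and $\|\mathbf v_j-\mathbf v_0\|\le\sum_l\sqrt{d_l/n}\le\sqrt D$. Hence

$$\beta\le\sum_j\mathbf v_0^\top B_j\mathbf v_0\le\sum_j\Big(2d_j+\frac{2D}n\Big)=4D.$$

It follows that $\|\mathbf v_n\|^2\le1-\beta/4\le e^{-\beta/4}$. ∎
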